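# The Input Size of Universal Reynolds Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Reynolds network makes a multilayer perceptron invariant or equivariant by averaging it over permutations. In a reduced Reynolds network, the perceptron reads only a fixed set of entries of the input tensor. In this paper, we ask how small this set can be if the network is to remain a universal approximator. For tensors of order $\ell\ge2$ on $n$ nodes, we construct an explicit set of $n^{\ell}2^{-\Omega(\sqrt{\log n})}$ entries for which invariant and equivariant networks are both universal. For equivariant networks with arbitrary output representations we prove a matching lower bound, so the optimal size is $n^{\ell}2^{-\Theta(\sqrt{\log n})}$. For invariant networks we show that $n^{\ell-(1+o(1))/\log\log n}$ entries are necessary, already on simple graphs when $\ell=2$. Thus a vanishing fraction of the input is enough, but no fixed power of $n$ can be saved. Both lower bounds persist for networks that use $2^{n^{0.99}}$ different sets of entries.

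## 1 Introduction

Averaging over a group is the most direct way to give a neural network a symmetry. It preserves universal approximation, but the network being averaged has to take the whole input. For sets, most of this input is unnecessary. Deep Sets applies a network to one element at a time, averages the results, and is still universal (Zaheer et al., 2017).

Sannai, Kawano and Kumagai (2021) proposed the same reduction for graphs and hypergraphs. Their *reduced Reynolds networks* (reduced ReyNets) average a perceptron that reads a fixed subset of the $n^\ell$ entries of a tensor. We call this subset a *window*. They introduced the Reynolds dimension, the least size of a window whose averages generate the ring of invariant polynomials, and conjectured that it is eventually independent of $n$. The purpose of the conjecture was to obtain universal networks with few inputs.

Universality only requires the averages to separate orbits, which is weaker than generating the invariant ring. A lower bound on the Reynolds dimension would therefore not restrict the networks. We study the networks directly. Let $d_{\rm inv}(n,\ell)$ and $d_{\rm eq}(n,\ell)$ be the least sizes of windows that give universal invariant and equivariant networks. For every fixed $\ell\ge2$, we prove

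$$
n^{\ell-(1+o(1))/\log\log n}\ \le\ d_{\rm inv}(n,\ell)\ \le\ d_{\rm eq}(n,\ell)\ =\ n^{\ell}\,2^{-\Theta(\sqrt{\log n})}. \tag{1}
$$

To our knowledge, the bounds previously available for graphs were $\Omega(n)$ and the trivial $O(n^2)$.

The universal window is simple. Give almost all nodes short words over a large alphabet, and read an entry when two of its nodes have the same letter in some position. The main work is an interpolation theorem (Theorem 5), which says that averages over this window reproduce every equivariant map on any two orbits. After a small set of nodes has been examined, the remaining uncertainty can be described with $O(\sqrt{\log n})$ bits per node, apart from entries that touch a small cluster twice. This forces a minimal distinguishing set of entries to fit inside the window.

The lower bounds come from a vanishing determinant. Suppose that $2^t$ nodes carry all binary labels of length $t$. To detect the sign of a permutation of these nodes, one must read the entire label of some node. Many such blocks, attached at random, force a pattern that no small window contains.

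Our results concern the number of entries read. They do not bound the width of the perceptrons or the cost of the average. In the invariant case, (1) determines the exponent of $n$ and shows that the size is $o(n^\ell)$, but it leaves the subpolynomial factor open.

## 2 Previous Work

**Averaging and Universality.** Universal models based on group averaging were studied by Yarotsky (2022) and, for graphs, by Murphy et al. (2019). Chen et al. (2019) related universality to the separation of non-isomorphic graphs. Reynolds designs (Sannai et al., 2021) and frames (Puny et al., 2022) reduce the number of terms in the average. Recent bounds concern the embedding dimension of Janossy pooling (Syed et al., 2026) and the degree of separating invariants (Hordan et al., 2026). These resources are different from the size of the window.

**Reconstruction and Isomorphism.** The graphs of Cai, Fürer and Immerman (1992) show that a universal window must involve $\Omega(n)$ nodes. In the other direction, the inclusion–exclusion argument of Lovász (1972) and Müller (1977) distinguishes any two non-isomorphic graphs by a pattern with $O(n\log n)$ edges. That pattern depends on the two graphs, and a window containing all such patterns has $\Omega(n^2)$ entries. Lemma 7 is a form of their argument. The potential used for Lemma 6 adapts Zemlyachenko's valence reduction (Zemlyachenko et al., 1985). Appendix B uses a parity chain in the manner of Cai, Fürer and Immerman.

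**Universal Graphs.** Host graphs defined through the coordinates of words appear in Alon and Capalbo (2007). Allen, Böttcher and Liebenau (2023) give nearly matching bounds for hosts that contain all graphs of bounded degeneracy. Our embedding step and Lemma 15 use ideas from this area. The additional problem here is to find out which patterns the host has to contain.

## 3 Reynolds Operators and Windows

Fix $\ell\ge2$. Constants depend only on $\ell$, and $n$ is sufficiently large. Logarithms have base 2, and $L=\log n$.

Let $G=S_n$ and $V=\mathbb R^{n^\ell\times a}$, with any number $a\ge1$ of channels. A tensor $X\in V$ has an entry $X(e)\in\mathbb R^a$ for each tuple $e\in[n]^\ell$, and $(gX)(e)=X(g^{-1}e)$. We write $\{e\}$ for the set of indices occurring in $e$. The tuple is *constant* if this set has one element.

**Definition 1 (Window).** A window is a set $J\subset[n]^\ell$. Its *translates* are the sets $gJ$ with $g\in G$, and $X_J$ is the restriction of $X$ to $J$. For a map $\phi$ on $(\mathbb R^a)^J$, put

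$$
\gamma^J(\phi)(X)=\frac1{n!}\sum_{g\in G}\phi\big((gX)_J\big),\qquad
\tau^J(\phi)(X)=\frac1{n!}\sum_{g\in G}g^{-1}\phi\big((gX)_J\big).
$$

In the second formula, $\phi$ takes values in a finite-dimensional orthogonal representation $W$ of $G$.

Evaluating these sums through a Reynolds design does not change their values. By an MLP we mean a ReLU multilayer perceptron of any size. MLPs approximate every continuous map uniformly on compact sets (Leshno et al., 1993).

**Definition 2 (Reduced ReyNets).** An invariant ReyNet with window $J$ is a map $\mathcal M\circ\gamma^J(\mathcal N)$, where $\mathcal M$ and $\mathcal N$ are MLPs. An equivariant ReyNet with window $J$ is a map

$$
\mathcal E(X)=\frac1{n!}\sum_{g\in G}g^{-1}\mathcal N\big((gX)_J,\ \mathcal I(X)\big),
$$

where $\mathcal N$ is an MLP with values in $W$ and $\mathcal I$ is a vector-valued invariant ReyNet with the same window.

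The invariant model is the reduced model of Sannai et al. In the equivariant model we have added the pooled features $\mathcal I(X)$. Without them no proper window could be universal, even for trivial $W$. Indeed, on binary tensors every summand would be orthogonal to the parity of all entries.

**Definition 3 (Universal Window).** A window is *invariant-universal* if its invariant ReyNets approximate every continuous invariant function on $V$, uniformly on compact sets. It is *equivariant-universal* if, for every $W$, its equivariant ReyNets approximate every continuous equivariant map $V\to W$ in the same sense. The least sizes of such windows are $d_{\rm inv}(n,\ell)$ and $d_{\rm eq}(n,\ell)$.

Every $W$ is a direct summand of $\mathbb R^{n^n\times b}$ for some $b$. Allowing every $W$ is therefore the same as allowing the tensor outputs $\mathbb R^{n^m\times b}$ for all $m\le n$, which is the range considered by Sannai et al. Taking $W$ trivial shows that the averages $\gamma^J(\phi)$ of an equivariant-universal window separate orbits. By the first paragraph of Appendix A, this gives $d_{\rm inv}\le d_{\rm eq}$. None of our bounds depends on $a$.

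## 4 Interpolation Theorem for Equivariant Maps

In this section we define the window and prove its main property.

**Definition 4 (Digit Window).** For a constant $0<c\le1/2$, put

$$
k=2^{\lfloor c\sqrt L\rfloor},\qquad r=\Big\lfloor \frac{\sqrt L}{3c}\Big\rfloor,\qquad \nu=\Big\lfloor \frac{n(1-1/k)}{k^r}\Big\rfloor .
$$

Assign each word in $[k]^r$ to exactly $\nu$ indices, with no index receiving two words. Call the other indices *free*. The digit window $J_c$ consists of the tuples that are constant, or contain a free index, or contain two distinct indices whose words agree in some position.

Since $k^r\le n^{1/3}$, at most $2n/k$ indices are free. At most $rn^2/k$ ordered pairs of indices have words that agree somewhere. Hence

$$
|J_c|=O(rn^\ell/k)\le n^\ell\,2^{-c\sqrt L/2}. \tag{2}
$$

**Theorem 5 (Interpolation Theorem).** There is $c=c(\ell)>0$ such that $J=J_c$ has the following property. Let $X,Y\in V$ and $\Omega=GX\cup GY$. For every $W$ and every equivariant map $f:\Omega\to W$, there is a continuous map $\phi$ with $f=\tau^J(\phi)$ on $\Omega$.

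### 4.1 Proof of Theorem 5

Say that $B\subset[n]^\ell$ *detects* a function $T:\Omega\to\mathbb R$ if $\sum_{Z\in\Omega}T(Z)\psi(Z_B)\ne0$ for some real function $\psi$. We will prove:

$$
\text{every nonzero } T:\Omega\to\mathbb R \text{ is detected by a translate of } J. \tag{3}
$$

This implies the theorem. By (3), the functions $Z\mapsto\psi((hZ)_J)$ with $h\in G$ span $\mathbb R^\Omega$. So we can write $f(Z)=\sum_h\phi_h((hZ)_J)$ with $W$-valued maps $\phi_h$. These maps can be taken continuous because $\Omega$ is finite. Equivariance of $f$ and the substitution $g'=hg$ give

$$
f(Z)=\frac1{n!}\sum_{g,h}g^{-1}\phi_h\big((hgZ)_J\big)=\tau^J\Big(\sum_h h\cdot\phi_h\Big)(Z).
$$

Now fix $T\neq0$, and set

$$
M=2^{\lceil\sqrt L\rceil},\qquad \delta=\frac1{8\ell},\qquad K=\ell M^{3\ell},\qquad K'=2KM^2 .
$$

**Cells.** A *context* is a tuple $\kappa\in([n]\cup\{*\})^\ell$ with at least one star. Let $\{\kappa\}$ be its set of non-star entries, and let $\kappa[u]$ be the result of replacing every star by $u$.

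For $S\subset[n]$ and $Z\in\Omega$, put two indices $u,v$ in the same *cell* if $Z(\kappa[u])=Z(\kappa[v])$ whenever $\{\kappa\}\subset S$. Define

$$
\Phi(S,Z)=\sum_{u\in[n]}\log|\text{cell of }u|\ \in\ [0,nL].
$$

Let $B_S$ be the set of tuples that are constant or contain an index of $S$. The cells depend only on $S$ and $Z_{B_S}$.

Choose a pair $(S,Z_0)$ with $T(Z_0)\ne0$ that minimizes $\Phi(S,Z_0)+M|S|$. Comparison with the empty set gives $|S|\le nL/M$. Let

$$
\Omega'=\{Z\in\Omega:\ T(Z)\ne0,\ Z_{B_S}=(Z_0)_{B_S}\}.
$$

All members of $\Omega'$ have the same cells for $S$. We write $C(u)$ for the cell of $u$. Minimality gives

$$
\Phi(S,Z)-\Phi(S\cup P,Z)\le M|P|\qquad(Z\in\Omega',\ P\subset[n]). \tag{4}
$$

Given $Z\in\Omega'$, call a context $\kappa$ *rare for* $u$ if $Z(\kappa[v])\ne Z(\kappa[u])$ for more than a $\delta$ fraction of the indices $v\in C(u)$. A rare context has $\{\kappa\}\neq\emptyset$, by the definition of the cells.

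**Lemma 6 (Rare Contexts).** For each $Z\in\Omega'$ there are a set $Q\subset[n]$ with $|Q|\le17\ell n/M^2$ and sets $N(u)\subset[n]$, for $u\notin Q$, such that:

1. $|N(u)|\le K$, and every context that is rare for $u$ has an entry in $N(u)$;
2. each index outside $Q$ belongs to at most $KM^2$ of the sets $N(u)$.

*Proof.* Let $Q_0$ be the set of indices that have $M^{3\ell}$ rare contexts with pairwise disjoint sets $\{\kappa\}$. Form $P$ by including each index independently with probability $M^{-3}$. For $u\in Q_0$, the probability that $P$ contains none of these sets is at most $(1-M^{-3\ell})^{M^{3\ell}}<1/2$. If $P$ contains one of them, then passing from $S$ to $S\cup P$ decreases the logarithm of the size of the cell of $u$ by at least $\delta$. No cell grows. Taking expectations in (4) gives $\delta|Q_0|/2\le n/M^2$, so $|Q_0|\le16\ell n/M^2$.

For $u\notin Q_0$, take a maximal family of rare contexts with pairwise disjoint sets $\{\kappa\}$, and let $N(u)$ be the union of these sets. This gives property 1. At most $n/M^2$ indices lie in more than $KM^2$ of the sets $N(u)$. Add them to $Q_0$ to obtain $Q$. ∎

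**A minimal detecting set.** Let $T'$ equal $T$ on $\Omega'$ and zero elsewhere. The full set $[n]^\ell$ detects $T'$. Let $F$ be an inclusion-minimal set that does so. Then $B_S\cup F$ detects $T$. Entries in $B_S$ do not vary on $\Omega'$, so $F\cap B_S=\emptyset$. In particular, $F$ has no constant tuples.

**Lemma 7 (Shattering).** There are values $y_e$ for $e\in F$ such that the bits $b_e(Z)=\mathbf 1[Z(e)=y_e]$ take all $2^{|F|}$ joint values on $\Omega'$. Consequently $|F|\le nL$.

*Proof.* Every function of $Z_F$ on $\Omega$ is a linear combination of indicators of single values of $Z_F$. So we can choose the $y_e$ with $\sum_ZT'(Z)\prod_{e\in F}b_e(Z)\ne0$. For $B\subset F$, expand

$$
\prod_{e\in B}b_e\prod_{e\in F\setminus B}(1-b_e).
$$

By minimality of $F$, every term except $\pm\prod_{e\in F}b_e$ is orthogonal to $T'$. The displayed function is therefore nonzero somewhere on $\Omega'$. Finally, $2^{|F|}\le|\Omega|\le2\cdot n!\le n^n$. ∎

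Let $S_1$ be the set of indices that occur in more than $M$ tuples of $F$, so $|S_1|\le\ell nL/M$. Let $F_0$ consist of the tuples of $F$ that avoid $S_1$. Say that a partition of $[n]$ *covers* a tuple if two distinct indices of the tuple lie in the same part. The next lemma is the main step.

**Lemma 8 (Counting).** There is a constant $C_1\ge1$ with the following property. Let $F'\subset F_0$, and let $U$ be the set of indices occurring in $F'$. Then some partition of $[n]$ into parts of size at most $\sqrt L$ covers all but at most

$$
C_1\big(\sqrt L\,|U|+nL^2/M\big)
$$

tuples of $F'$.

*Proof.* Let $\eta$ be the largest number of tuples of $F'$ covered by such a partition. We bound the number of vectors $(b_e(Z))_{e\in F'}$ with $Z\in\Omega'$.

For each $Z\in\Omega'$, fix one expression $Z=\pi X$ or $Z=\pi Y$. Classify $Z$ by the choice of $X$ or $Y$ and by $\pi^{-1}|_S$. There are at most $2n^{|S|}$ classes. Fix a class and a member $\hat Z$ of it, and take $Q$ and $N$ from Lemma 6 for $\hat Z$.

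Every $Z$ in this class has the form $Z(e)=\hat Z(\sigma e)$, where the permutation $\sigma$ fixes $S$ pointwise. If $\{\kappa\}\subset S$, then

$$
\hat Z(\kappa[\sigma u])=Z(\kappa[u])=\hat Z(\kappa[u]).
$$

Hence $\sigma u\in C(u)$ for every $u$.

Put $U_Q=\{u\in U:\sigma u\in Q\}$. Define a graph $D$ on $U\setminus U_Q$ by joining distinct $u,v$ if they occur in a common tuple of $F'$ and either $\sigma v\in N(\sigma u)$ or $\sigma u\in N(\sigma v)$. Call a component of $D$ *small* if it has at most $\sqrt L$ vertices, and *large* otherwise. We record the following data in order. Each bound counts the possibilities given the earlier data.

- **(a)** The set $U_Q$, and the bits $b_e(Z)$ of all tuples of $F'$ that meet it. There are at most $2^{|U|+M|Q|}$ possibilities.
- **(b)** A rooted spanning tree of each component of $D$. A vertex shares a tuple with at most $(\ell-1)M$ others, so there are at most $(\ell M)^{|U|}$ possibilities.
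- **(c)** The values of $\sigma$ on the large components. There are at most $|U|/\sqrt L$ roots, with $n$ choices each. By Lemma 6, the image of a parent leaves at most $K+KM^2\le K'$ choices for the image of a child. This gives at most $2^{\sqrt L|U|}(K')^{|U|}$ possibilities.
- **(d)** The values $\sigma u$ for $u\in U$ with $|C(u)|\le K'$. There are at most $(K')^{|U|}$ possibilities.
- **(e)** The bits of the tuples of $F'$ that have two distinct indices in one small component. There are at most $2^\eta$ possibilities.

We claim that these data determine all the bits. Let $e\in F'$ be a tuple not treated in (a) or (e). Let $u_1,\dots,u_j$ be its distinct indices whose images were not recorded. Each $u_i$ lies in a small component and has $|C(u_i)|>K'$. No other index $v$ of $e$ lies in that component, so

$$
\sigma v\notin N(\sigma u_i)\qquad(v\in\{e\}\setminus\{u_i\}). \tag{5}
$$

Choose $v_i\in C(u_i)$ independently and uniformly. Let $e_i$ be obtained from $\sigma e$ by writing $v_1,\dots,v_i$ in the positions that $u_1,\dots,u_i$ occupy in $e$. Then $e_0=\sigma e$, and

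$$
e_{i-1}=\kappa_i[\sigma u_i],\qquad e_i=\kappa_i[v_i],
$$

for a context $\kappa_i$ that is independent of $v_i$.

By (5) and Lemma 6, $\kappa_i$ can be rare for $\sigma u_i$ in $\hat Z$ only if one of $v_1,\dots,v_{i-1}$ lies in $N(\sigma u_i)$. This has probability at most $\ell K/K'\le\delta$. If $\kappa_i$ is not rare, then $\hat Z(e_i)\ne\hat Z(e_{i-1})$ has conditional probability at most $\delta$, since $C(\sigma u_i)=C(u_i)$. Therefore

$$
\Pr\big[\hat Z(e_j)=Z(e)\big]\ge1-2\ell\delta=3/4 .
$$

The distribution of $e_j$ depends only on the recorded data and the cells. Thus $Z(e)$ can be recovered as the unique most likely value of $\hat Z(e_j)$. This proves the claim.

By Lemma 7, all $2^{|F'|}$ vectors of bits occur. Taking logarithms of our count gives

$$
|F'|\le\eta+1+|S|L+\frac{17\ell n}{M}+|U|\big(1+\log(\ell M)+\sqrt L+2\log K'\big).
$$

The lemma follows because $|S|\le nL/M$ and $\log K'=O(\sqrt L)$. ∎

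**Lemma 9 (Few Partitions).** There are a set $S'\supset S$ with $|S'|=O(nL^2/M)$ and at most $C_2\sqrt L$ partitions of $[n]$, all with parts of size at most $M+1$, such that every tuple of $F$ meets $S'$ or is covered by one of the partitions. Here $C_2$ is a constant.

*Proof.* Put $\theta=\lceil4\ell C_1\sqrt L\rceil$, and start with $F'=F_0$. While $|F'|>4C_1nL^2/M$, make one of the following moves.

1. Suppose that some index $u$ occurs in at least one and at most $\theta$ tuples of $F'$. For each of these tuples, draw an arc from $u$ to another index of the tuple. Then delete these tuples.
2. Otherwise $|F'|\ge\theta|U|/\ell\ge4C_1\sqrt L|U|$. Lemma 8 gives a partition that covers at least half of $F'$. Keep this partition and delete the covered tuples.

Since $|F_0|\le nL$, the second move occurs at most $1+\log M$ times.

After a move of the first kind, $u$ occurs in no remaining tuple. The arcs therefore form an acyclic directed multigraph with out-degrees at most $\theta$. Each index is incident with at most $M$ arcs. Split the arcs into $\theta$ classes with out-degrees at most one. Each class is a forest directed towards its roots. Splitting it by the parity of the depth of the tail gives two forests of stars. Each star forest defines a partition of $[n]$ with parts of size at most $M+1$. These $2\theta$ partitions cover all tuples deleted by moves of the first kind.

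Finally, let $S'$ consist of $S$, $S_1$ and the indices of the tuples left in $F'$. ∎

**Embedding in the window.** Take $c=\min\{1/2,\,1/(4C_2)\}$, so that $r\ge C_2\sqrt L$. Add partitions into singletons until there are exactly $r$ partitions. Give every part of every partition an independent uniform letter in $[k]$. Each index then receives a uniform word in $[k]^r$, whose $i$-th letter comes from the $i$-th partition. The words of two indices are independent unless the indices share a part. Each index shares a part with at most $rM$ others.

Let $n_w$ be the number of indices outside $S'$ with word $w$. Since $k\le\sqrt M$, we have $|S'|\le n/(2k)$. Hence

$$
\mathbb E\,n_w-\nu\ge\frac{n}{2k^{r+1}},\qquad \operatorname{Var}n_w\le\frac{(rM+1)n}{k^r}.
$$

By Chebyshev's inequality and a union bound over the $k^r$ words,

$$
\Pr[\,n_w<\nu\text{ for some }w\,]\le\frac{4(rM+1)k^{2r+2}}{n}\le n^{-1/3+o(1)}<1 .
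$$

Fix letters for which every $n_w\ge\nu$. For each $w$, select $\nu$ indices outside $S'$ with word $w$, and map them bijectively to the indices carrying $w$ in Definition 4. Map all other indices bijectively to the free indices. This defines a permutation $g$.

A tuple that meets $S'$ is sent to a tuple with a free index. A covered tuple is sent to a tuple that has either a free index or two distinct indices whose words agree in some position. Constant tuples remain constant. Thus $B_S\cup F\subset g^{-1}J$. This proves (3) and Theorem 5. ∎

## 5 Reduced ReyNets and Universality

The window of Theorem 5 does not depend on the two orbits. Interpolation therefore gives universal approximation.

**Theorem 10 (Universality).** The window $J_c$ of Theorem 5 is invariant-universal and equivariant-universal. In particular,

$$
d_{\rm inv}(n,\ell)\le d_{\rm eq}(n,\ell)\le n^\ell\,2^{-c\sqrt{\log n}/2}.
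$$

The proof is in Appendix A. No genericity assumption is made on the inputs, and one window serves every number of channels and every output order.

For $\ell=2$, the theorem has a combinatorial form. On simple graphs, a function of $X_J$ is a multilinear polynomial, and the average of a monomial is a normalized subgraph count. Hence there is an explicit $n$-vertex graph with $n^2 2^{-\Omega(\sqrt{\log n})}$ edges such that the counts of its subgraphs determine every $n$-vertex graph up to isomorphism.

## 6 Limits on the Reduction of Input Variables

In this section we prove the lower bounds. We allow a network to use a family $\mathcal J$ of windows. The outer MLP of an invariant network then receives averages from all the windows. An equivariant network is a sum of maps as in Definition 2, one for each window, and $\mathcal I$ may now be any invariant map.

**Theorem 11 (Equivariant Lower Bound).** There is a constant $C$ with the following property. Suppose that $|\mathcal J|\le2^{n^{0.99}}$ and that every $J\in\mathcal J$ has size at most $n^\ell\,2^{-2\sqrt{\ell L}}L^{-C}$. Let $W$ be the sign representation. Then there are $X\in V$ and a continuous equivariant map $f:V\to W$ such that $f(X)=1$, while every equivariant ReyNet using $\mathcal J$ vanishes at $X$.

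**Theorem 12 (Invariant Lower Bound).** There is a sequence $\varepsilon_n\to0$ with the following property. Suppose that $|\mathcal J|\le2^{n^{0.99}}$ and that every $J\in\mathcal J$ has size at most $n^{\ell-(1+\varepsilon_n)/\log\log n}$. Then there are symmetric binary tensors $X^0,X^1$ in different orbits such that

$$
\gamma^J(\phi)(X^0)=\gamma^J(\phi)(X^1)\qquad\text{for all } J\in\mathcal J \text{ and all } \phi .
$$

For $\ell=2$, these tensors are adjacency matrices of simple graphs.

**Corollary 13.** The bounds (1) hold. Moreover, the Reynolds dimension of $S_n$ on $\mathbb R^{n^\ell}$ is at least $n^{\ell-o(1)}$, so Conjecture 1 of Sannai et al. (2021) fails for every $\ell\ge2$.

*Proof.* Theorems 10, 11 and 12 give (1). Generators of the invariant ring of a finite group separate its orbits, so Theorem 12 applies to the Reynolds dimension. ∎

### 6.1 Blocks of Labels

Both proofs use the following construction. Let $1\le t\le L$ and $q>n^{0.99}$ be integers, put $s=\lfloor q/L\rfloor$, and assume that $s+q2^t\le n$. Choose disjoint sets $A,R_1,\dots,R_q\subset[n]$ with $|A|=s$ and $|R_j|=2^t$. We call the elements of $A$ *anchors* and the sets $R_j$ *blocks*. In each block, assign the labels $x(v)\in\{0,1\}^t$ bijectively.

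For each $j$, choose $t$ distinct $(\ell-1)$-element subsets $A_{j,1},\dots,A_{j,t}$ of $A$. Let $E$ be the hypergraph with edges

$$
A_{j,i}\cup\{v\}\qquad(v\in R_j,\ x(v)_i=1).
$$

We identify a hypergraph with the tensor whose entry at $e$ is 1 if $\{e\}$ is an edge and 0 otherwise. Any further channels are zero. Let $\Gamma=\prod_j\operatorname{Sym}(R_j)\le S_n$.

Say that $B\subset[n]^\ell$ *exposes* $R_j$ if, for some $v\in R_j$, each of the $t$ sets $A_{j,i}\cup\{v\}$ is the index set of a tuple in $B$.

**Lemma 14 (Cancellation).** Suppose that $B$ fails to expose some block. Then for every tensor $H$ and every function $\psi$,

$$
\sum_{g\in\Gamma}\operatorname{sgn}(g)\,\psi\big((H+gE)_B\big)=0 .
$$

*Proof.* Let $R_j$ be a block that is not exposed, and fix the components of $g$ on the other blocks. In $gE$, a node $v\in R_j$ has the label $x(g^{-1}v)$. For each such $v$, some coordinate $i(v)$ of this label is not read by $B$. So $\psi((H+gE)_B)$ is a linear combination of products

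$$
\prod_{v\in R_j}\psi_v\big(x(g^{-1}v)\big),
$$

where $\psi_v:\{0,1\}^t\to\mathbb R$ does not depend on coordinate $i(v)$. The signed sum of this product over $\operatorname{Sym}(R_j)$ is the determinant of the matrix $(\psi_v(x(w)))_{v,w\in R_j}$. Every $\psi_v$ is orthogonal to the function $(-1)^{x_1+\dots+x_t}$, so this matrix is singular. ∎

**Lemma 15 (Avoidance).** Put $p=(64n)^{-1/t}$ and $\Lambda=\binom{s}{\ell-1}$. Suppose that $|\mathcal J|<2^q$ and that every $J\in\mathcal J$ has size at most

$$
\frac{qp\Lambda}{2\ell}=\Theta\Big(\frac{q^\ell\,n^{-1/t}}{L^{\ell-1}}\Big). \tag{6}
$$

Then the sets $A_{j,i}$ can be chosen so that no translate of a member of $\mathcal J$ exposes all the blocks.

*Proof.* Choose the $t$ distinct sets uniformly at random, independently for each $j$. Fix $J\in\mathcal J$ and an injection $\iota:A\to[n]$. Call an index *light* if it occurs in at most $p\Lambda$ tuples of $J$. At most $q/2$ indices are not light.

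Call $j$ *bad* if there is a light index $w\notin\iota(A)$ such that all $t$ sets $\iota(A_{j,i})\cup\{w\}$ are index sets of tuples of $J$. For a given light $w$, at most $p\Lambda$ of the $\Lambda$ possible subsets qualify. So $j$ is bad with probability at most $np^t=1/64$. These events are independent for different $j$. The probability that at least $q/2$ of them occur is at most $2^q64^{-q/2}=4^{-q}$.

There are fewer than $2^qn^s\le4^q$ pairs $(J,\iota)$. Hence some choice of the sets leaves fewer than $q/2$ bad values of $j$ for every pair.

Suppose that $hJ$ exposes all the blocks, with witnesses $v_j\in R_j$. The $q$ indices $h^{-1}v_j$ are distinct, so at least $q/2$ of them are light. The corresponding $j$ are bad for $\iota=h^{-1}|_A$. This is a contradiction. ∎

### 6.2 Proof of Theorem 11

Take $t=\lceil\sqrt{L/\ell}\,\rceil$ and $q=\lfloor n/2^{t+1}\rfloor$. The quantity (6) is

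$$
n^\ell\,2^{-\ell t-L/t-O(\log L)}\ \ge\ n^\ell\,2^{-2\sqrt{\ell L}}L^{-C}
$$

for a suitable $C$. Choose $E$ by Lemma 15.

Let $H$ be a tensor supported on the constant tuples. Give it one value on each block and one value at each index outside the blocks, with all these values distinct. Put $X=H+E$. A permutation fixing $X$ fixes every index outside the blocks and preserves each block. It then preserves the labels, so it is the identity.

Choose a continuous function $\psi$ that is 1 at $X$ and 0 on the rest of its orbit. Then $f(Z)=\sum_{g\in G}\operatorname{sgn}(g)\psi(gZ)$ is equivariant, and $f(X)=1$.

The value at $X$ of an equivariant ReyNet is a sum of terms

$$
\frac1{n!}\sum_{g\in G}\operatorname{sgn}(g)\,\mathcal N\big((gX)_J,\mathcal I(X)\big),\qquad J\in\mathcal J .
$$

Split the sum over $G$ into cosets $h\Gamma$. For $g\in\Gamma$, we have $gX=H+gE$, and $(hgX)_J$ is a function of $(H+gE)_{h^{-1}J}$. By Lemma 14, every coset contributes zero. ∎

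### 6.3 The Invariant Case

An invariant output does not see the sign of a permutation. To prove Theorem 12, we store this sign in additional nodes, as described in Appendix B. The number of additional nodes per block is doubly exponential in $t$. This restricts $t$ to about $\log\log n$ and accounts for the gap in (1).

We do not know whether $d_{\rm inv}$ is closer to the lower or the upper bound in (1). Since the proof of Theorem 5 applies to the sign representation as well, Theorem 11 shows that a substantially smaller invariant window would need an argument specific to invariants.

## 7 Conclusion

We studied how many entries of a tensor a universal Reynolds network has to read. An explicit digit window containing a $2^{-\Theta(\sqrt{\log n})}$ fraction of the entries preserves invariant and equivariant universality. For equivariant networks with arbitrary outputs, this is optimal up to the constant in the exponent. For invariant networks, the least size is $o(n^\ell)$ and at least $n^{\ell-o(1)}$. The reduction to one input, which works for sets, therefore has only a subpolynomial counterpart for graphs and higher-order tensors.

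## Appendix A. Proof of Theorem 10

Let $\mathcal K\subset V$ be compact. After enlarging it, we may assume that it is $G$-stable. Suppose that the functions $\gamma^J(\phi)$, with $\phi$ continuous, separate orbits. By the Stone–Weierstrass theorem on $\mathcal K/G$, every continuous invariant function on $\mathcal K$ is a uniform limit of functions $P\circ\gamma^J(\phi)$, with $P$ a polynomial and $\phi$ continuous and vector-valued. Averaging does not increase uniform errors, and $P$ is uniformly continuous on bounded sets. We may therefore replace first $\phi$ and then $P$ by MLPs, with arbitrarily small error. So $J$ is invariant-universal.

For $J=J_c$, separation follows from Theorem 5, applied with trivial $W$ and with $f$ the indicator of $GX$.

Now let $f:V\to W$ be continuous and equivariant, and let $\varepsilon>0$. For each $X\in\mathcal K$, Theorem 5 gives a continuous map $\phi_X$ with $\tau^J(\phi_X)(X)=f(X)$. The sets

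$$
\{Z\in\mathcal K:\ \|f(Z)-\tau^J(\phi_X)(Z)\|<\varepsilon\}
$$

are $G$-stable, are open in $\mathcal K$, and cover $\mathcal K$. Take a finite subcover, with maps $\phi_1,\dots,\phi_j$, and a subordinate continuous partition of unity $\rho_1,\dots,\rho_j$. By averaging over $G$, we may assume that the $\rho_i$ are invariant. Then

$$
\Big\|f-\sum_i\rho_i\,\tau^J(\phi_i)\Big\|<\varepsilon\quad\text{on }\mathcal K .
$$

Approximate $(\rho_1,\dots,\rho_j)$ by an invariant ReyNet $\mathcal I$. Then approximate the map $(y,z)\mapsto\sum_iz_i\phi_i(y)$ by an MLP $\mathcal N$ on the compact set $\{Z_J:Z\in\mathcal K\}\times\mathcal I(\mathcal K)$. If both approximations are close enough, the resulting equivariant ReyNet is within $2\varepsilon$ of $f$ on $\mathcal K$. The size bound is (2). ∎

## Appendix B. Proof of Theorem 12

Put

$$
t=\lfloor\log L-3\log\log L\rfloor,\qquad \mu=2^t,\qquad L'=\lceil L\rceil,\qquad q=\Big\lfloor\frac{n}{16L'\mu\cdot\mu!}\Big\rfloor .
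$$

Since $\mu\le L/(\log L)^3$, we have $q=n\,2^{-O(L/(\log L)^2)}$. The quantity (6) is therefore

$$
n^\ell\,2^{-L/t-O(L/(\log L)^2)}=n^{\ell-(1+o(1))/\log\log n}.
$$

This defines $\varepsilon_n$. Choose $E$ by Lemma 15. We construct two graphs $H^0,H^1$ on $[n]$ and put $X^\epsilon=H^\epsilon+E$ for $\epsilon\in\mathbb Z_2$.

**The parity chain.** Take new nodes $z_j^\beta$ for $0\le j\le q$ and $\beta\in\mathbb Z_2$. Fix an order on each block, so that every bijection $\lambda:[\mu]\to R_j$ has a parity $\operatorname{par}(\lambda)\in\mathbb Z_2$. For every triple $(j,\lambda,\beta)$ with $1\le j\le q$, add a path with $\mu$ new inner nodes from $z_{j-1}^\beta$ to $z_j^{\beta+\operatorname{par}(\lambda)}$. Join its $i$-th inner node to $\lambda(i)$. Together with the anchors and blocks, this uses $n_0\le4q\mu\cdot\mu!$ nodes, so $4L'n_0\le n$.

Color these nodes, using a different color for each of the following classes:

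- each single anchor, and each block;
- for each $(j,i)$, the $i$-th inner nodes of the paths belonging to $R_j$;
- each pair $\{z_j^0,z_j^1\}$ with $0<j<q$;
- each of the single nodes $z_0^0$, $z_0^1$, $z_q^\epsilon$ and $z_q^{1+\epsilon}$.

The two values of $\epsilon$ differ only by exchanging the last two colors.

**Removing the colors.** Take $L'$ further nodes $w_1,\dots,w_{L'}$, called markers. At least $2L'n_0$ nodes remain, and we call them padding. Join $w_i$ to the first $2in_0$ padding nodes. The padding nodes have at most $L'+1$ different neighborhoods. Encode the colors by distinct sets of markers other than these neighborhoods, and join each colored node to the markers in its code. This is possible because $2^{L'}\ge n_0+L'+1$.

This defines $H^\epsilon$. It has no edge in common with $E$, so $X^\epsilon$ is a symmetric binary tensor. It is a simple graph when $\ell=2$.

**The orbits are different.** In $X^\epsilon$, the marker $w_i$ shares an edge with between $2in_0$ and $(2i+1)n_0$ nodes. Every non-marker shares an edge with fewer than $2n_0$ nodes. An isomorphism from $X^0$ to $X^1$ would therefore fix all markers and preserve all colors.

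It would fix each anchor, and hence each node of each block, because the labels within a block are distinct. It would then map every path to a path with the same $j$ and $\lambda$. If it fixes $z_{j-1}^0$, it fixes the path $(j,\lambda,0)$, and hence both $z_j^0$ and $z_j^1$. Since it fixes $z_0^0$, induction shows that it fixes $z_q^0$. But this node has different colors in $X^0$ and $X^1$. So no isomorphism exists.

**The averages agree.** For $g=(g_1,\dots,g_q)\in\Gamma$, let $\beta_j$ be the sum of the parities of $g_1,\dots,g_j$, with $\beta_0=0$. Define a permutation $\tilde g$ of $[n]$ that acts as $g$ on the blocks and by

$$
z_j^\beta\mapsto z_j^{\beta+\beta_j},\qquad \text{path }(j,\lambda,\beta)\mapsto\text{path }(j,\ g_j\lambda,\ \beta+\beta_{j-1}),
$$

and that fixes all other nodes. It respects the edges of the parity chain. It preserves all colors, except that it exchanges the last two when $\beta_q=1$. Hence

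$$
\tilde gX^\epsilon=H^{\epsilon+\beta_q}+gE,\qquad(-1)^{\beta_q}=\operatorname{sgn}(g).
$$

Let $J\in\mathcal J$. Since $\gamma^J(\phi)$ is invariant,

$$
\begin{aligned}
\gamma^J(\phi)(X^0)-\gamma^J(\phi)(X^1)
&=\frac1{|\Gamma|}\sum_{g\in\Gamma}\Big(\gamma^J(\phi)(\tilde gX^0)-\gamma^J(\phi)(\tilde gX^1)\Big)\\
&=\frac1{|\Gamma|}\sum_{g\in\Gamma}\operatorname{sgn}(g)\Big(\gamma^J(\phi)(H^0+gE)-\gamma^J(\phi)(H^1+gE)\Big).
\end{aligned}
$$

The function $\gamma^J(\phi)$ is a sum of functions, each of which reads one translate of $J$. No translate exposes all the blocks. By Lemma 14, the last expression is zero. ∎
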